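# Predicting from Both Views Takes $k^2$ Labels: Limits of Provable Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Lei, Saunshi and Zhuo showed that if two views of an input are nearly independent given a $k$-class label, then after self-supervised learning $O(k)$ labels suffice to predict from one view. To compete with the best predictor that sees both views, their bound pays an extra term, the error of a single view. We determine the cost of removing this term for any algorithm that is given the unlabeled distribution.

Under exact conditional independence, the minimax excess risk with $n$ labels is $\Theta(\min\{1,k^2/n\})$. If conditional independence fails on an $\epsilon\le 1/k$ fraction of the data, it is
$$\tilde\Theta\big(\min\{1,k^2/n\}+k^{\theta(\lambda)}\epsilon\big).$$
Here $\lambda$ is the smallest canonical correlation between a view and the label. We find the exponent $\theta(\lambda)$ exactly. It vanishes precisely when $\lambda\ge1/\sqrt2$ and tends to $1/2$ as $\lambda\to0$. The proof determines, up to logarithms, the largest $L^1$ condition number of a conditional expectation operator with a given $L^2$ condition number.

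## 1 Introduction

Self-supervised learning (SSL) often splits an input into two views $X_1,X_2$ and trains a model to predict one from the other. Lee, Lei, Saunshi and Zhuo [LLSZ20] explained its benefit through conditional independence (CI). If $X_1\perp X_2\mid Y$ and a rank condition holds, then $\mathbb E[Y\mid X_1]$ is linear in $k$ features that can be learned without labels.

At test time, however, the whole input is available, so the natural target is $\mathbb E[Y\mid X_1,X_2]$. Appendix H of [LLSZ20] reaches this target up to an additive term proportional to the Bayes error of $X_1$ alone. That term gives up everything the second view could contribute. This leads to our question:

> *Does conditional independence also tell us how to combine the views? How many labels does that take, and how accurately must the assumption hold?*

Consider a market with $m$ buyers and $m$ sellers. A record lists a buyer $X_1$ and a seller $X_2$, and its label $Y$ names the party who started the trade. Given $Y$, one view is constant, so CI holds exactly. Unlabeled records show who trades with whom. They do not show who starts the trades in a given pair, and this can be a separate bit for each of the $m^2$ pairs.

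In general, unlabeled data reveal a matrix of rank $k$ but not its factorization into classes. About $k^2$ parameters remain free, and the prediction from both views can be sensitive to all of them.

**Contributions.** Our lower bounds apply to every learner, including those that fine-tune or use nonlinear heads.

- Under exact CI, order $k^2$ labels are necessary, even for two identically distributed views. A learner with $n\le k^2/\alpha$ labels cannot avoid a loss of the order of the single-view Bayes error $\alpha$.
- Order $k^2$ labels are sufficient. A linear probe on normalized products of the canonical correlation analysis (CCA) features attains the optimal rate.
- Under approximate CI, a small violation is amplified by $\tilde\Theta(k^{\theta(\lambda)})$, for an explicit exponent $\theta$ with a phase transition at $\lambda=1/\sqrt2$.
- For every $\delta>0$ there is a constant $\lambda$ for which a violation of size $k^{-1/2+\delta}$ already forces constant excess risk.

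### 1.1 Related work

**Theory for SSL:** The closest work is [LLSZ20], in particular Theorem 3.2, Corollary 6.2 and Theorem H.2 there. Sridharan and Kakade [SK08] and Tosh, Krishnamurthy and Hsu [TKH21] also compare with the two-view Bayes predictor. They pay an additive term that is small only if each view is nearly sufficient by itself. Du and Xiang [DX24] study exact linear recovery beyond CI, and Mehta and Harchaoui [MH25] analyze zero-shot prediction; both predict from one view. Teng, Huang and He [THH22] prove lower bounds on the labels needed to modify a pretext task. We know of no earlier minimax rate for combining non-redundant views after pretraining.

**Mixtures:** A mixture with three full-rank views is identifiable up to the names of its classes [AMR09]. With two views it need not be [HZ03]. Our lower bounds measure the cost of this known ambiguity in labels.

**Condition numbers:** The $\ell_1$ condition number governs inference in mixture and topic models [KS04, AGKMM16]. Interpolation extends invertibility from $L^2$ to nearby $L^p$ spaces [Sne74]. We use signed powers (Mazur maps), a device from the extrapolation of spectral gaps [Mat97, CPR17], and compute the extremal case. The elementary bound $1/(2\lambda^2-1)$ in Theorem 4.4 is the analogue of a known bound for convolutions [Nik99]; see [Ohr26] for recent work in that setting. What is new in that theorem is the exact exponent below $1/\sqrt2$.

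### 1.2 Overview of results

Section 2 defines the minimax problem. Section 3 solves it under exact CI, and Section 4 treats approximate CI. Section 5 gives the examples that attain the exponent. Most proofs are in the appendix.

## 2 Preliminary

### 2.1 Notation

Throughout, $k\ge2$, $n\ge1$, $0<\lambda<1$ and $0\le\epsilon\le1$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of the absolute entries of an array. Norms $\|\cdot\|_{L^p}$ are taken under the law of the relevant random variable. For a matrix, $|S|$ is the entrywise absolute value. For a scalar, $x^{\langle s\rangle}=\operatorname{sgn}(x)|x|^s$.

Positive constants $c,C$ depend only on their subscripts. The notation $\Theta$ hides constants depending on $\lambda$, and $\tilde\Theta$ also hides powers of $\log(kn)$.

**Informative views.** For a view $X$, let $(Kg)(x)=\mathbb E[g(Y)\mid X=x]$. The view is *$\lambda$-informative* if
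$$\|Kg\|_{L^2}\ge\lambda\|g\|_{L^2}\quad\text{for all }g.$$
The largest such $\lambda$ is the parameter $\tilde\lambda$ of [LLSZ20, Corollary 6.2].

**Distance from CI.** For a law $P$ of $(X_1,X_2,Y)$, put
$$P^{\rm CI}(x_1,x_2,y)=P(y)P(x_1\mid y)P(x_2\mid y),\qquad \epsilon(P)=\|P-P^{\rm CI}\|_1 .$$

### 2.2 Setup and methodology

A label $Y\in[k]$ is *balanced* if every value that occurs has probability at least $1/(2k)$. Let $\mathcal P(k,\lambda,\epsilon)$ consist of all laws with a balanced label, two $\lambda$-informative views, and $\epsilon(P)\le\epsilon$. The views take values in finite sets of arbitrary size. The class grows with $k$.

A learner receives the exact marginal $P_{X_1X_2}$ and $n$ independent labeled triples. It can therefore solve any pretext task perfectly. With $e_Y$ the one-hot label, its target and excess risk are
$$f^*(x_1,x_2)=\mathbb E[e_Y\mid X_1=x_1,X_2=x_2],\qquad {\rm ER}(\hat f)=\mathbb E_{X_1,X_2}\|\hat f-f^*\|^2 .$$
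We study
$$R_n(k,\lambda,\epsilon)=\inf_{\text{learners}}\ \sup_{P\in\mathcal P(k,\lambda,\epsilon)}\mathbb E\,{\rm ER}(\hat f).$$
The supremum ranges over all alphabet sizes. Thus $R_n$ is the best guarantee that does not depend on the complexity of the input.

## 3 Label complexity with conditional independence

**Theorem 3.1 (Lower bound).** *Let $0<\alpha<1/5$. There is a family in $\mathcal P(k,\sqrt{1-5\alpha},0)$, in which each single view has Bayes error at most $\alpha$, on which every learner has worst-case expected excess risk at least*
$$c\min\{\alpha,\ k^2/n\}.$$
*The family can be chosen to have either one of the following properties.*

*(a) The label is a deterministic function of $(X_1,X_2)$.*

*(b) For $k\ge20$: the label is uniform on its support, and the views are identically distributed given the label.*

Part (a) is the market example, with private symbols added to make both views informative. Part (b) covers two independent augmentations. In that family each view is a noisy copy of the label, and the unlabeled data do not reveal whether $i$ is mistaken for $j$ more often than $j$ for $i$.

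For the upper bound, write the singular value decomposition computed by nonlinear CCA as
$$T(x_1,x_2):=\frac{P(x_1,x_2)}{P(x_1)P(x_2)}=\sum_i\sigma_i\psi_i(x_1)\eta_i(x_2),\qquad\sigma_i>0 .$$
The constant pair is included in this sum.

**Lemma 3.2 (Approximation error).** *If $P\in\mathcal P(k,\lambda,0)$, then $f^*$ is a linear function of the at most $k^2$ features $\psi_i(x_1)\eta_j(x_2)/T(x_1,x_2)$.*

*Proof.* As observed in [TKH21], CI gives $T=\sum_yP(y\mid x_1)P(y\mid x_2)/P(y)$, where the sum is over labels that occur. On each view the functions $P(y\mid\cdot)$ are linearly independent, because $\lambda>0$. They therefore have the same span as the corresponding singular functions. By Bayes' rule,
$$f^*_y(x_1,x_2)=\frac{P(y\mid x_1)P(y\mid x_2)}{P(y)\,T(x_1,x_2)}.\qquad\square$$

**Theorem 3.3 (Minimax rate under CI).** *Regression on these features achieves $\mathbb E\,{\rm ER}\le k^2/(n+1)$. Consequently,*
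$$R_n(k,\lambda,0)=\Theta(\min\{1,k^2/n\}).$$

**Remark 3.1.** Theorem H.2 of [LLSZ20] adds a term of the order of $\alpha$ to the one-view rate. By Theorem 3.1, no algorithm can remove that term while $n\le k^2/\alpha$. Beyond this point, Theorem 3.3 removes it at the optimal rate.

## 4 Beyond conditional independence

The measures $\epsilon_{\rm CI}$ and $\tilde\epsilon_{\rm CI}$ of [LLSZ20] compare only the $(X_1,X_2)$-marginals of $P$ and $P^{\rm CI}$. The next example shows that they cannot control prediction from both views. This is why we use $\epsilon(P)$.

**Example 4.1.** Let $Y$ be a uniform sign, and fix $\xi\in\{\pm1\}^{2n}$. Each view independently reveals $Y$ with probability $1-q$ and is otherwise blank. A blank first view displays a uniform pair $(i,\tau)\in[2n]\times\{\pm1\}$. A blank second view displays $(*,\sigma)$. The sign $\sigma$ equals $\tau\xi_iY$ if both views are blank, and is uniform otherwise.

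The marginal $P_{X_1X_2}$ equals $P^{\rm CI}_{X_1X_2}$ and does not depend on $\xi$. In particular, $\epsilon_{\rm CI}=\tilde\epsilon_{\rm CI}=0$. Both views are $\sqrt{1-q}$-informative, and $\epsilon(P)=q^2$. Lemma A.1, with $F_i$ the doubly blank pairs of index $i$ and $\Delta=2q^2$, gives excess risk at least $q^2/4$. Taking $q=(1-\lambda^2)\sqrt\epsilon$ yields
$$R_n(k,\lambda,\epsilon)\ge\tfrac14(1-\lambda^2)^2\epsilon. \tag{1}$$

The true cost of a violation can be much larger than (1).

**Definition 4.2 (Amplification exponent).** For $a,b>0$, let
$$\Lambda(a,b)=\frac{1-\sqrt{ab}}{\sqrt{(1+a)(1+b)}}.$$
With the convention $\sup\emptyset=0$, define
$$\theta(\lambda)=\sup\left\{\frac{\log a}{\log(a/b)}:\ a>1,\ b>0,\ \Lambda(a,b)\ge\lambda\right\}.$$

Since $\Lambda(\tan^2\varphi,\tan^2\varphi')=\cos(\varphi+\varphi')$, the set is nonempty exactly when $\lambda<\cos(\pi/4)=1/\sqrt2$. We always have $\theta(\lambda)<1/2$ (Fact A.5), and letting $ab\uparrow1$ shows that $\theta(\lambda)\to1/2$ as $\lambda\to0$. Numerically, $\theta(0.5)\approx0.13$ and $\theta(0.1)\approx0.42$.

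**Theorem 4.3 (Main result).** *For all $k,n,\lambda,\epsilon$,*
$$R_n(k,\lambda,\epsilon)\ \ge\ c_\lambda\Big(\min\{1,k^2/n\}+\epsilon\min\{k,1/\epsilon\}^{\theta(\lambda)}\Big),$$
$$R_n(k,\lambda,\epsilon)\ \le\ C_\lambda\Big(\frac{k^2\log k\,\log(kn)}{n}+\epsilon\,k^{\theta(\lambda)}\log^2k\Big).$$
*If $\lambda>1/\sqrt2$, the factor $\log^2k$ can be dropped. In particular, if $\epsilon\le1/k$ or $\lambda\ge1/\sqrt2$, then*
$$R_n(k,\lambda,\epsilon)=\tilde\Theta\Big(\underbrace{\min\{1,k^2/n\}}_{\text{estimation error}}+\underbrace{k^{\theta(\lambda)}\epsilon}_{\text{irreducible error}}\Big).$$

Informativeness is an $L^2$ condition, while the two-view predictor is sensitive to $L^1$ errors in the class distributions. The exponent measures the gap between these two norms. Let $\kappa(k,\lambda)$ be the least number such that
$$\|g\|_{L^1}\le\kappa(k,\lambda)\,\|Kg\|_{L^1}$$
for every balanced label in $[k]$, every $\lambda$-informative view, and every $g$.

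**Theorem 4.4 (Sharp $L^1$ condition number).** *We have*
$$c_\lambda k^{\theta(\lambda)}\le\kappa(k,\lambda)\le C_\lambda k^{\theta(\lambda)}\log^2k .$$
*If $\lambda>1/\sqrt2$, then $\kappa(k,\lambda)\le1/(2\lambda^2-1)$.*

For small $\lambda$, nearly the full amplification persists until the risk is constant.

**Theorem 4.5 (Breakdown).** *For every $\delta\in(0,1/2)$ there is $\lambda>0$ such that, for all $k,n,\epsilon$,*
$$R_n(k,\lambda,\epsilon)\ge c_\delta\min\{1,\ k^{1/2-\delta}\epsilon\}.$$

## 5 Example: Layered channels

Both amplification lower bounds use a view that either reports the label or moves it one layer down. We arrange the weights so that the moves out of each layer conceal a sign in the next. Only the top layer exposes the sign, so a violation of CI confined to that layer hides it everywhere.

Fix $a>1$, $0<b\le1$, $0\le\rho<1$ and a depth $h\ge1$. A *layered system* consists of finite sets $J_0,\dots,J_h$ and matrices $S_t\in\mathbb R^{J_t\times J_{t+1}}$, $0\le t<h$, such that:

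- **(L1)** $|S_t|$ has row sums $1$ and constant column sums $|J_t|/|J_{t+1}|\le b/a$;
- **(L2)** $a\|S_t\|_{\rm op}\le\rho$;
- **(L3)** products have no cancellation: $|S_0\cdots S_t|=|S_0|\cdots|S_t|$.

Put
$$k_0=2\sum_{t=0}^h|J_t|,\qquad\Gamma=\sum_{t=0}^ha^t,\qquad\lambda_0=\frac{1-\rho}{\sqrt{(1+a)(1+b)}} .$$

**Proposition 5.1.** *Suppose that $\lambda\le\lambda_0$ and all $S_t$ are entrywise nonnegative, or that $\lambda\le\lambda_0/\sqrt2$. Then for $k\ge k_0$ we have $\kappa(k,\lambda)\ge\Gamma$ and, for every $n$,*
$$R_n(k,\lambda,\epsilon)\ge\frac{\Gamma}{16(1+a)}\min\left\{\frac\epsilon4,\ \frac{2(1-\lambda^2)|J_0|}{k_0}\right\}.$$

We apply this to two systems.

**Complete layers.** Suppose $ab<1$ and let $D=a/b$. Take $|J_0|=1$ and $|J_{t+1}|=\lceil D|J_t|\rceil$, and let every entry of $S_t$ equal $1/|J_{t+1}|$. Then $\|S_t\|_{\rm op}\le D^{-1/2}$, so we may take $\rho=\sqrt{ab}$. This gives
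$$\lambda_0=\Lambda(a,b),\qquad k_0\le C_DD^h,\qquad\Gamma\ge a^h. \tag{2}$$

**Hadamard layers.** Let $a\ge2$ be a power of two, and put $b=1$, $d=4a$ and $D=4a^2$. Let $H$ consist of $d$ rows of a $D\times D$ Hadamard matrix. Take $J_t=[D]^t\times[d]^{h-t}$. Let $S_t$ act as $H/D$ on coordinate $t+1$ and as the identity on the other coordinates.

The column sums of $|S_t|$ are $1/a$, and $\|S_t\|_{\rm op}=1/(2a)$, so $\rho=1/2$. The products in (L3) are tensor products and have no cancellation. Since $|J_t|=a^t|J_0|$,
$$\frac{\lambda_0}{\sqrt2}=\frac1{4\sqrt{1+a}},\qquad k_0=2\Gamma|J_0|\le4D^h,\qquad\Gamma\ge a^h. \tag{3}$$

## 6 Conclusion

Conditional independence does allow the two views to be combined with a number of labels that is independent of the input's complexity. That number is quadratic in $k$, and below $\lambda=1/\sqrt2$ the sensitivity to violations grows polynomially in $k$.

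Our upper bounds assume that the unlabeled distribution is known, and the estimator for $\epsilon>0$ is not computationally efficient. When $\lambda<1/\sqrt2$ and $\epsilon\gg1/k$, we have not determined the exact rate.

## References

- [AGKMM16] S. Arora, R. Ge, F. Koehler, T. Ma, A. Moitra. Provable algorithms for inference in topic models. ICML, 2016.
- [AMR09] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
- [AW01] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.*, 2001.
- [CPR17] J. Conde-Alonso, J. Parcet, É. Ricard. On spectral gaps of Markov maps. arXiv:1702.00043.
- [DX24] K. Du, Y. Xiang. Low-rank approximation of structural redundancy for self-supervised learning. arXiv:2402.06884.
- [FW02] J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.
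- [HZ03] P. Hall, X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.*, 2003.
- [KS04] J. Kleinberg, M. Sandler. Using mixture models for collaborative filtering. STOC, 2004.
- [LLSZ20] J. Lee, Q. Lei, N. Saunshi, J. Zhuo. Predicting what you already know helps: provable self-supervised learning. arXiv:2008.01064.
- [Mas07] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.
- [Mat97] J. Matoušek. On embedding expanders into $\ell_p$ spaces. *Israel J. Math.*, 1997.
- [MH25] R. Mehta, Z. Harchaoui. A generalization theory for zero-shot prediction. arXiv:2507.09128.
- [Nik99] N. Nikolski. In search of the invisible spectrum. *Ann. Inst. Fourier*, 1999.
- [Ohr26] P. Ohrysko. Norm-controlled inversion in measure algebras. arXiv:2609.27714.
- [SK08] K. Sridharan, S. Kakade. An information theoretic framework for multi-view learning. COLT, 2008.
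- [Sne74] I. Sneiberg. Spectral properties of linear operators in interpolation families of Banach spaces. *Mat. Issled.*, 1974.
- [Tal90] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 1990.
- [THH22] J. Teng, W. Huang, H. He. Can pretext-based self-supervised learning be boosted by downstream data? A theoretical analysis. arXiv:2103.03568.
- [TKH21] C. Tosh, A. Krishnamurthy, D. Hsu. Contrastive learning, multi-view redundancy, and linear models. arXiv:2008.10150.
- [Vov01] V. Vovk. Competitive on-line statistics. *Int. Stat. Rev.*, 2001.

## A Some Useful Facts

The first lemma is a form of Assouad's argument.

**Lemma A.1.** *Let $P_\xi$, $\xi\in\{\pm1\}^M$, have a common $(X_1,X_2)$-marginal. Let $F_1,\dots,F_M$ be disjoint sets of pairs, each of probability at most $1/(2n)$. Write $\xi^{(i)}$ for $\xi$ with bit $i$ flipped, and suppose that $f^*_\xi=f^*_{\xi^{(i)}}$ outside $F_i$. Then every learner has worst-case expected excess risk at least $\Delta/8$, where*
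$$\Delta=\sum_i\min_\xi\mathbb E\|f^*_\xi-f^*_{\xi^{(i)}}\|^2 .$$

*Proof.* The sample misses $F_i$ with probability at least $1/2$. On that event it has the same law under $\xi$ and $\xi^{(i)}$. For any prediction, the average of its squared distances to two vectors is at least a quarter of their squared distance from each other. Apply this on $F_i$, average over $\xi$, and sum over $i$. $\square$

**Fact A.2** (Varshamov–Gilbert and Fano; see [Mas07]). The cube $\{\pm1\}^M$ contains at least $e^{M/8}$ points at pairwise Hamming distance at least $M/4$. If $L$ laws all have KL divergence at most $\nu$ from one reference law, then every test among them based on $n$ samples has average error at least $1-(n\nu+\log2)/\log L$.

**Fact A.3** ([Tal90]). For $d\ge2$, every subspace of $L^1$ of dimension at most $d$ admits a linear map $E$ into $\mathbb R^N$, with $N=\lceil Cd\log d\rceil$, such that $\|z\|_1\le\|Ez\|_1\le2\|z\|_1$.

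**Fact A.4.** Let $\mathcal F$ be a fixed finite set of predictors with values in the probability simplex. The minimizer of empirical squared loss satisfies
$$\mathbb E\,{\rm ER}(\hat f)\le3\min_{f\in\mathcal F}{\rm ER}(f)+C\log(2|\mathcal F|)/n .$$

*Proof.* The variable $\|f-e_Y\|^2-\|f^*-e_Y\|^2$ has mean ${\rm ER}(f)$, absolute value at most $2$, and second moment at most $8\,{\rm ER}(f)$. By Bernstein's inequality and a union bound, with probability $1-\delta$ every empirical mean is within ${\rm ER}(f)/2+C\log(2|\mathcal F|/\delta)/n$ of ${\rm ER}(f)$. Compare $\hat f$ with the best $f$ and integrate the tail. $\square$

**Fact A.5.** We have $\theta(\lambda)<1/2$. For $\lambda<1/\sqrt2$, the supremum defining it is attained.

*Proof.* Feasible pairs satisfy $a\le\lambda^{-2}$ and $\sqrt{ab}\le1-\lambda$. Hence $\log(a/b)\ge2\log a+2\lambda$, which bounds the ratio away from $1/2$. The feasible set has compact closure, and the ratio extends continuously by zero to the boundary points with $a=1$ or $b=0$. $\square$

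## B Omitted Proofs with Conditional Independence

### B.1 Proof of Theorem 3.1(a)

Let $m=\lfloor k/2\rfloor$ and $w=\min\{\alpha,m^2/(2n)\}$. The labels are $r_1,\dots,r_m,c_1,\dots,c_m$. Each view takes values in $\{1,\dots,m,1',\dots,m'\}$. For $\xi\in\{\pm1\}^{m\times m}$, define $P_\xi$ as follows.

| $(X_1,X_2)$ | probability | label |
|---|---|---|
| $(i,i')$ | $(1-w)/(2m)$ | $r_i$ |
| $(j',j)$ | $(1-w)/(2m)$ | $c_j$ |
| $(i,j)$ | $w/m^2$ | $r_i$ if $\xi_{ij}=1$, otherwise $c_j$ |

The label is balanced and deterministic, and the marginal does not depend on $\xi$. Given $r_i$ the first view is constant, and given $c_j$ the second is constant. Thus CI holds.

From $X_1$, guess $Y'=r_i$ on seeing $i$, and $Y'=c_j$ on seeing $j'$. This guess errs with probability at most $w$. For every $g$,
$$\mathbb E(g(Y)-g(Y'))^2\le\frac w{m^2}\sum_{i,j}(g(r_i)-g(c_j))^2\le\frac{2w}m\sum_yg(y)^2\le\frac{4w}{1-w}\|g\|_{L^2}^2 .$$
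Conditional expectation is an orthogonal projection, so $\|Kg\|_{L^2}^2\ge(1-5\alpha)\|g\|_{L^2}^2$. The second view is treated in the same way.

Apply Lemma A.1 with $F_{ij}=\{(i,j)\}$ and $\Delta=2w$. The risk is at least $w/4$. $\square$

### B.2 Proof of Theorem 3.1(b)

By rounding $k$ down, assume $k=4m$ with $m\ge5$. Let $U$ be the $k\times k$ matrix with all entries $1/k$. For $\xi\in\{\pm1\}^{m\times m}$, put
$$W=\xi\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad S=\frac1k\begin{pmatrix}0&W\\-W^\top&0\end{pmatrix},\qquad A=(1-\alpha)e^{\gamma S}+\alpha U,$$
where $\gamma>0$ is given by $\gamma^2=\alpha\min\{\alpha/25,\ m^2/(256n)\}$.

Since $|S|\le U$ entrywise, the entries of $e^{\gamma S}-I-\gamma S$ are at most $\gamma^2/k$ in absolute value. So $A$ differs entrywise from $A_0=(1-\alpha)I+\alpha U$ by at most $2\gamma/k\le\alpha/k$. In particular, $A\ge0$ and $A_{ii}\ge1-\alpha$.

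The matrix $S$ is skew-symmetric and annihilates constant vectors, so $e^{\gamma S}$ is orthogonal and fixes them. Therefore $A$ is doubly stochastic and
$$A^\top A=(1-\alpha)^2I+\beta U,\qquad\beta=2\alpha-\alpha^2 .$$

Let $Y$ be uniform, and draw both views independently from row $Y$ of $A$. Their joint law is $A^\top A/k$, which does not depend on $\xi$. Each view is $(1-\alpha)$-informative and has Bayes error at most $\alpha$.

*Separation.* For $i\ne j$, the pair $(i,j)$ has probability $\beta/k^2$, and $f^*_i(i,j)=kA_{ii}A_{ij}/\beta$. If two patterns give opposite signs to $S_{ij}$, their matrices $A,A'$ satisfy
$$|A_{ii}A_{ij}-A'_{ii}A'_{ij}|\ge(1-\alpha)^2\,\frac{2\gamma-2\gamma^2}k-\frac{2\gamma^2}k\ge\frac\gamma k .$$
Here we used $\alpha\le1/5$ and $\gamma\le1/25$. Such a pair contributes at least $\gamma^2/(2\alpha k^2)$ to the squared $L^2$ distance between the targets. Fact A.2 therefore gives at least $e^{m^2/8}$ targets at pairwise squared distance at least $\gamma^2/(128\alpha)$.

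*Information.* Bound KL by $\chi^2$, row by row. Each law then has divergence at most $8\gamma^2/\alpha\le m^2/(32n)$ from the law built from $A_0$. Also $\log2\le m^2/32$. By Fano's inequality, every test errs with probability at least $1/2$.

Rounding an estimator to the nearest target gives a test. Hence its worst-case risk is at least $\gamma^2/(1024\alpha)\ge c\min\{\alpha,k^2/n\}$. $\square$

### B.3 Proof of Theorem 3.3

We use the forecaster of [Vov01, AW01] and a leave-one-out argument as in [FW02].

Let $z_1,\dots,z_n$ be the training pairs and $z_0$ the test pair. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the column space of their feature matrix. Predict
$$\hat f(z_0)=\sum_{i=1}^n\Pi_{0i}e_{Y_i}.$$
Lemma 3.2 gives $f^*(z_0)=\sum_{i=0}^n\Pi_{0i}f^*(z_i)$, so
$$\hat f(z_0)-f^*(z_0)=\sum_{i=1}^n\Pi_{0i}\big(e_{Y_i}-f^*(z_i)\big)-\Pi_{00}f^*(z_0).$$

Given the pairs, the vectors $e_{Y_i}-f^*(z_i)$ are independent and centered, with second moments at most $1$. The conditional squared error is therefore at most $\sum_{i=0}^n\Pi_{0i}^2=\Pi_{00}$. By exchangeability,
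$$\mathbb E\,\Pi_{00}=\frac{\mathbb E\operatorname{tr}\Pi}{n+1}\le \frac{k^2}{n+1}.$$

The zero predictor has risk at most $1$. The matching lower bound is Theorem 3.1 with $\alpha=(1-\lambda^2)/5$. $\square$

## C Omitted Proofs Beyond Conditional Independence

### C.1 An extremal inequality for signed powers

For $1<p<2$, define $\Lambda_p=\sup_{0<b<1}\Lambda(b^{1-p},b)\in(0,1]$.

**Lemma C.1.** *Every real random variable $V$ with finitely many values satisfies*
$$|\mathbb EV^{\langle p/2\rangle}|\le\Lambda_p(\mathbb E|V|^p)^{1/2}+3|\mathbb EV|^{p/2}.$$

*Proof.* First suppose that $\mathbb EV=0$ and $V\not\equiv0$. Rescale so that $\mathbb EV_+=\mathbb EV_-=1$, and define $w$ by $\mathbb EV_-^p=w^{1-p}$.

Jensen's inequality on the event $\{V<0\}$ gives $w\le\Pr(V<0)$, so $\Pr(V>0)\le1-w$. Jensen's inequality on $\{V>0\}$ then gives
$$\mathbb EV_+^{p/2}\le(1-w)^{1-p/2},\qquad\mathbb EV_+^p\ge(1-w)^{1-p}.$$

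The function $s\mapsto\log\mathbb EV_-^s$ is convex, and it agrees with the affine function $(1-s)\log w$ at $s=1$ and $s=p$. The point $p/2$ lies outside $[1,p]$, so
$$\mathbb EV_-^{p/2}\ge w^{1-p/2}.$$

If $\mathbb EV^{\langle p/2\rangle}>0$, these bounds force $b:=w/(1-w)<1$ and give
$$\frac{\mathbb EV^{\langle p/2\rangle}}{(\mathbb E|V|^p)^{1/2}}\le\frac{(1-w)^{1-p/2}-w^{1-p/2}}{\big((1-w)^{1-p}+w^{1-p}\big)^{1/2}}=\Lambda(b^{1-p},b)\le\Lambda_p .$$
Applying the same argument to $-V$ completes the centered case.

In general, apply the centered case to $V-\mu$, where $\mu=\mathbb EV$. The claim follows from
$$|V^{\langle p/2\rangle}-(V-\mu)^{\langle p/2\rangle}|\le2|\mu|^{p/2},\qquad\|V-\mu\|_{L^p}^{p/2}\le\|V\|_{L^p}^{p/2}+|\mu|^{p/2}.\qquad\square$$

**Lemma C.2.** *If $1-1/p=\theta(\lambda)+\delta<1/2$ with $\delta>0$, then $\lambda-\Lambda_p\ge\delta\lambda^2/16$.*

*Proof.* Write $\theta=\theta(\lambda)$ and $\vartheta=\theta+\delta$. The substitution $b=D^{-1/p}$ shows that $\Lambda_p$ is the supremum over $D>1$ of
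$$\ell=\Lambda(D^\vartheta,D^{\vartheta-1}).$$
Fix $D$. If $\ell\le\lambda/2$, the required gap is clear. Otherwise
$$\lambda/2<\ell\le1-D^{-1/2}\le\tfrac12\log D,$$
so $\log D\ge\lambda$.

Put $\ell'=\Lambda(D^\theta,D^{\theta-1})$. Then $\ell'\le\lambda$, since otherwise a slightly larger exponent would be feasible in Definition 4.2. Lowering the exponent from $\vartheta$ to $\theta$ increases the numerator of $\Lambda$ and decreases both factors of its denominator. Hence
$$\frac{\lambda^2}{\ell^2}\ge\frac{\ell'^2}{\ell^2}\ge\frac{1+D^\vartheta}{1+D^\theta}\ge1+\frac{D^\delta-1}2\ge1+\frac{\delta\lambda}2 .$$
Thus $\lambda^2-\ell^2\ge\delta\lambda^3/8$. Divide by $\lambda+\ell\le2\lambda$. $\square$

### C.2 Upper bounds in Theorem 4.4

Put $\delta=(1/2-\theta(\lambda))/\log(2k)$, and choose $p$ as in Lemma C.2. Apply Lemma C.1 to $g(Y)$ conditionally on the view:
$$|K(g^{\langle p/2\rangle})|\le\Lambda_p(K|g|^p)^{1/2}+3|Kg|^{p/2}.$$
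Take $L^2$ norms and use informativeness on the left. This gives
$$(\lambda-\Lambda_p)\|g\|_{L^p}^{p/2}\le3\|Kg\|_{L^p}^{p/2}.$$

Balance implies $\|Kg\|_{L^\infty}\le\|g\|_{L^\infty}\le(2k)^{1/p}\|g\|_{L^p}$. Therefore
$$(\lambda-\Lambda_p)^2\|g\|_{L^p}^p\le9\|Kg\|_{L^p}^p\le9\|Kg\|_{L^1}(2k)^{1-1/p}\|g\|_{L^p}^{p-1}.$$
Since $\|g\|_{L^1}\le\|g\|_{L^p}$, Lemma C.2 yields
$$\kappa(k,\lambda)\le\frac{9(2k)^{\theta(\lambda)+\delta}}{(\lambda-\Lambda_p)^2}\le C_\lambda k^{\theta(\lambda)}\log^2k .$$

Now let $\lambda>1/\sqrt2$. The stochastic matrix $M=K^*K$ preserves the law of $Y$, and
$$M_{yy}=\|K1_y\|_{L^2}^2/\|1_y\|_{L^2}^2\ge\lambda^2.$$
So $M=\lambda^2I+(1-\lambda^2)M'$, where $M'$ is stochastic and preserves the same law. Both $M'$ and $K^*$ are contractions in $L^1$. Hence
$$\|Kg\|_{L^1}\ge\|Mg\|_{L^1}\ge(2\lambda^2-1)\|g\|_{L^1}.\qquad\square$$

### C.3 Upper bound in Theorem 4.3

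Write $\kappa=\kappa(k,\lambda)\ge1$. From the marginal alone we build a short list of predictors, one of which is accurate. We then use the labels to select from the list.

**A reference model.** The learner fixes any $P'\in\mathcal P(k,\lambda,\epsilon)$ with the given marginal. For the true law $P$, define
$$A_{y,x_1}=P(x_1\mid y),\qquad B_{x_2,y}=P(x_2,y),$$
and define $A',B'$ from $P'$ in the same way. Rows of $A$ and $A'$ for unused labels are arbitrary distributions. Both $BA$ and $B'A'$ are within $\epsilon$ of the common marginal, so
$$\|BA-B'A'\|_1\le2\epsilon. \tag{4}$$

**The list for one view.** Take $N=O(k\log k)$ from Fact A.3 with $d=2k$, and put $\zeta=1/(Nk\kappa n)$. Consider all pairs $G,G'$ of $N\times k$ matrices with entries in $\zeta\mathbb Z\cap[-2,2]$. For each pair, list one matrix
$$\hat A\in\operatorname*{argmin}_{\tilde A\text{ row-stochastic}}\|G\tilde A-G'A'\|_1 .$$
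The list has at most $(5/\zeta)^{2Nk}$ members and depends only on $P'$.

**One member is accurate.** Let $E$ be the map from Fact A.3 for the span of the columns of $B$ and $B'$. The entries of $EB$ and $EB'$ lie in $[-2,2]$. Round them toward zero on the grid to obtain $G$ and $G'$.

Right multiplication by a row-stochastic matrix does not increase $\|\cdot\|_1$. Each rounding error in such a product therefore has norm at most $Nk\zeta$. By (4),
$$\|GA-G'A'\|_1\le4\epsilon+2Nk\zeta .$$
By minimality, the listed matrix $\hat A$ satisfies $\|G(\hat A-A)\|_1\le2\|GA-G'A'\|_1$. Consequently,
$$\|B(\hat A-A)\|_1\le\|EB(\hat A-A)\|_1\le\|G(\hat A-A)\|_1+2Nk\zeta\le8\epsilon+6Nk\zeta .$$

The operator $K$ of the second view satisfies $\|Kg\|_{L^1}=\|Bg\|_1$. Apply the definition of $\kappa$ to each column of $\hat A-A$ and sum:
$$\sum_yP(y)\|\hat A_{y,\cdot}-A_{y,\cdot}\|_1\le8\kappa\epsilon+6/n. \tag{5}$$

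**Combining the views.** Build the analogous list for $P(x_2\mid y)$ by exchanging the views. Also list all priors with entries in $\frac1{kn}\mathbb Z$. One of these is within $1/n$ of the true prior in $\|\cdot\|_1$.

Each choice from the three lists defines a conditionally independent law $Q$. By (5), one of these laws satisfies
$$\|Q-P\|_1\le\epsilon+16\kappa\epsilon+13/n .$$
Let $f_Q$ be the posterior under $Q$, taken to be uniform on pairs of $Q$-probability zero. Then
$${\rm ER}(f_Q)\le\mathbb E_P\|f_Q-f^*\|_1\le\|Q_{X_1X_2}-P_{X_1X_2}\|_1+\|Q-P\|_1\le2\|Q-P\|_1 .$$

The logarithm of the number of candidates is $O(k^2\log k\,\log(k\kappa n))$. By Fact A.4,
$$R_n(k,\lambda,\epsilon)\le C\Big(\kappa\epsilon+\frac{k^2\log k\,\log(k\kappa n)}n\Big).$$
Insert the bounds on $\kappa$ from Section C.2. $\square$

### C.4 Proof of Proposition 5.1

**The second view.** The label is uniform on the $k_0$ triples $(t,j,\sigma)$ with $j\in J_t$ and $\sigma=\pm1$. Put $u=1/(1+a)$, so that $1-u=ua$.

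With probability $u$ the channel *stays* and outputs the label. Otherwise it *moves*: it draws $j'$ from $|S_t(j,\cdot)|$ and outputs
$$(t+1,\ j',\ \sigma\operatorname{sgn}S_t(j,j')).$$
A move from layer $h$ outputs a special symbol $\bot$.

By (L1), each triple $x$ has output probability at most $u(1+b)/k_0$. Moreover,
$$\mathbb E[g(Y)1_{X_2=x}]=\frac u{k_0}(g+a\mathcal Sg)(x),$$
where $\mathcal Sg$ vanishes on layer $0$ and
$$(\mathcal Sg)(t+1,j',\sigma)=\sum_j|S_t(j,j')|\;g\big(t,j,\sigma\operatorname{sgn}S_t(j,j')\big).$$

Suppose that $g$ is odd in $\sigma$, or that all $S_t$ are nonnegative. Then $\mathcal S$ acts by the matrices $S_t^\top$, and (L2) gives $a\|\mathcal Sg\|\le\rho\|g\|$. In either case,
$$\|Kg\|_{L^2}^2\ge\frac{u}{(1+b)k_0}\|g+a\mathcal Sg\|^2\ge\lambda_0^2\|g\|_{L^2}^2. \tag{6}$$
This proves informativeness for nonnegative systems.

For other systems, modify the channel: with probability $1/2$ output the unsigned pair $(t,j)$, and otherwise proceed as above. Even functions now satisfy $\|Kg\|_{L^2}^2\ge\frac12\|g\|_{L^2}^2$, and odd functions satisfy half of (6). The channel commutes with flipping signs, so even and odd functions have orthogonal images. The modified view is therefore $\lambda_0/\sqrt2$-informative.

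**Two label distributions with nearly equal outputs.** For $r\in J_0$, let $v_{r,t}$ be row $r$ of $S_0\cdots S_{t-1}$, with the empty product equal to $I$. By (L1) and (L3), $\|v_{r,t}\|_1=1$. For $s=\pm1$, let $\pi_{r,s}$ put mass $a^t|v_{r,t}(j)|/\Gamma$ on the label
$$\big(t,\ j,\ (-1)^ts\operatorname{sgn}v_{r,t}(j)\big). \tag{7}$$

Feed $\pi_{r,s}$ into the unmodified channel, and fix $t\ge1$ and $j$ with $v_{r,t}(j)\ne0$. By (L3), all nonzero terms of
$$v_{r,t}(j)=\sum_lv_{r,t-1}(l)S_{t-1}(l,j)$$
have the same sign. It follows that:

- the symbol (7) arises only by staying, with probability $ua^t|v_{r,t}(j)|/\Gamma$;
- the symbol with the opposite sign arises only by moving, with probability $(1-u)a^{t-1}|v_{r,t}(j)|/\Gamma$.

These two probabilities are equal, and the modified channel halves both. The probabilities of $\bot$ and of unsigned pairs do not depend on $s$. So the output law depends on $s$ only through the triples in layer $0$, whose total mass is at most $1/\Gamma$.

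For $g=k_0(\pi_{r,+}-\pi_{r,-})$, we obtain $\|g\|_{L^1}=2$ and $\|Kg\|_{L^1}\le2/\Gamma$. Hence $\kappa(k,\lambda)\ge\Gamma$.

**The first view.** Let $\bar\pi$ be the average of $\pi_{r,s}$ over $r$ and $s$. By (L1) and (L3), its value on layer $t$ is
$$\frac{a^t}{2\Gamma|J_t|}\le\frac1{2\Gamma|J_0|}.$$
Set
$$w=\Gamma\min\{\epsilon/4,\ 2(1-\lambda^2)|J_0|/k_0\}.$$
Then $w\bar\pi\le(1-\lambda^2)/k_0$ pointwise, and in particular $w\le1$.

For $\xi\in\{\pm1\}^{2n}$, define a law $Q_\xi$ as follows.

1. With probability $w$, let $X_1$ be a uniform *masked* symbol $(r,i,\tau)\in J_0\times[2n]\times\{\pm1\}$, and draw $Y\sim\pi_{r,\tau\xi_i}$. Masked symbols are distinct from labels.
2. Put the remaining mass on *revealing* symbols: $Q_\xi(X_1=Y=y)=1/k_0-w\bar\pi(y)\ge\lambda^2/k_0$.
3. Draw $X_2$ from the channel applied to $Y$, independently of $X_1$.

The label is uniform, and CI holds exactly.

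**The violation.** Obtain $P_\xi$ from $Q_\xi$ by replacing $X_1$ with $Y$ whenever $X_1$ is masked and $X_2$ is a triple in layer $0$. This event has probability at most $w/\Gamma$, so $\|P_\xi-Q_\xi\|_1\le2w/\Gamma$.

The law of $(X_2,Y)$ is unchanged. Thus $\|P_\xi^{\rm CI}-Q_\xi\|_1$ equals the distance between the two laws of $(X_1,Y)$, which is also at most $2w/\Gamma$. We conclude that
$$\epsilon(P_\xi)\le4w/\Gamma\le\epsilon.$$
The revealing symbols alone make the first view $\lambda$-informative. Hence $P_\xi\in\mathcal P(k,\lambda,\epsilon)$.

The $(X_1,X_2)$-marginal does not depend on $\xi$. For masked symbols, we removed the only outputs whose probabilities depended on $s$. For revealing symbols, the sign $\tau\xi_i$ is uniform whatever $\xi$ is.

**The risk.** Let $F_i$ consist of the pairs whose first view is masked with index $i$. It has probability at most $1/(2n)$, and flipping $\xi_i$ changes $f^*$ only there.

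Consider a pair in $F_i$ whose second view is a triple in a layer $t\ge1$. Flipping $\xi_i$ exchanges staying and moving. The posterior probability that $Y=X_2$ therefore switches between $1$ and $0$.

Summed over $i$, such pairs have probability at least $wu(\Gamma-1)/\Gamma\ge wu/2$, for either channel. So $\Delta\ge wu/2$, and Lemma A.1 gives risk at least $wu/16$. $\square$

### C.5 Lower bounds in Theorems 4.3, 4.4 and 4.5

*Theorems 4.3 and 4.4.* The term $\min\{1,k^2/n\}$ comes from Theorem 3.3. It suffices to prove the other term separately. If $\theta(\lambda)=0$, use (1) and $\kappa\ge1$.

Otherwise let $(a,b)$ attain $\theta=\theta(\lambda)$, and put $D=a/b$, so that $a=D^\theta$. Let $L=\min\{k,1/\epsilon\}$. Use complete layers with the largest $h\ge1$ such that $C_DD^h\le L$. By (2),
$$\lambda_0\ge\lambda,\qquad k_0\le k,\qquad1/k_0\ge\epsilon,\qquad\Gamma\ge D^{h\theta}\ge c_\lambda L^\theta .$$
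Proposition 5.1 gives $R_n\ge c_\lambda\epsilon L^\theta$. If no such $h$ exists, then $L$ is bounded in terms of $\lambda$, and (1) suffices. The same argument with $L=k$ gives $\kappa(k,\lambda)\ge c_\lambda k^\theta$. $\square$

*Theorem 4.5.* Choose a power of two $a$ with $\log a/\log(4a^2)\ge1/2-\delta$, and put $\lambda=1/(4\sqrt{1+a})$. Use Hadamard layers with the largest $h\ge1$ such that $4D^h\le k$.

By (3), $\Gamma\ge c_\delta k^{1/2-\delta}$ and $2\Gamma|J_0|/k_0=1$. Proposition 5.1 gives
$$R_n(k,\lambda,\epsilon)\ge\frac{\min\{\Gamma\epsilon/4,\ 1-\lambda^2\}}{16(1+a)}\ge c_\delta\min\{1,k^{1/2-\delta}\epsilon\}.$$
If no such $h$ exists, then $k$ is bounded in terms of $\delta$, and (1) again suffices. $\square$
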